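# Automated Spatial Adaptation Makes Total Variation Denoising Nearly Minimax for Finely Sampled Piecewise Constant Images

Claude

*Autonomous unpublished manuscript*

**Abstract** Total variation denoising with a spatially dependent fidelity parameter is studied in Gaussian white noise of known level $\varepsilon$. The total variation is the continuous isotropic one, and the pixel width is polynomial in $\varepsilon$ and at most $\varepsilon^{4/3}$. The images have piecewise $C^2$ edges, contrast bounded from below, and finitely many nondegenerate corners and junctions. The observation is split into two independent copies. The parameter is selected from the first copy by local variance estimators, without tuning, and the second copy is restored. Up to logarithmic factors, the mean squared error is at most $\varepsilon^{4/3}$ for piecewise constant images, which is the minimax rate, and at most $\varepsilon^{8/7}$ for piecewise $C^2$ images. For a scalar parameter the worst-case errors on these classes are at least $\varepsilon^{8/7}$ and $\varepsilon^{16/15}$, again up to logarithms, even if the parameter is chosen with knowledge of the true image. The main tool is a local comparison principle for noisy data and nonsmooth weights.

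## 1 Introduction

Let $f:\Omega\to[0,1]$ be an image on $\Omega=(0,1)^2$, recorded on $m\times m$ pixels of width $h=1/m$. The data are

$$z=f_h+\eta. \tag{1.1}$$

Here $f_h$ consists of the pixel averages of $f$, and $\eta$ is constant on pixels with independent $N(0,\sigma^2)$ values. The white noise level is $\varepsilon=\sigma/m$: for $\varphi\in L^2(\Omega)$, the integral $\int\eta\varphi$ has variance at most $\varepsilon^2\|\varphi\|_2^2$. We assume that $\varepsilon$ is known and that

$$\varepsilon^{\gamma}\le h\le\varepsilon^{4/3} \tag{1.2}$$

for a fixed $\gamma$. Thus the accuracy is limited by the noise and not by the pixel size. We write $L=\log(1/\varepsilon)$.

For a measurable function $\lambda$ with positive lower and upper bounds, let $u[z,\lambda]$ be the unique solution of

$$\text{minimize}\quad\int_\Omega|Du|+\frac12\int_\Omega\lambda(x)(u-z)^2\,dx\quad\text{over }u\in BV(\Omega). \tag{1.3}$$

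A constant $\lambda$ gives the ROF-model of Rudin, Osher and Fatemi [21]. Spatially dependent parameters were obtained from local constraints in [1, 3]. Dong, Hintermüller and Rincon-Camacho [12] made the choice automatic by means of local variance estimators, and reported better restorations than with scalar parameters. Further rules are given in [8, 14, 17]. These works raise the question of how much can be gained by letting $\lambda$ vary, and in particular whether the gain can exceed a constant factor.

For images with edges, the general risk bounds for total variation methods have order $\varepsilon$ up to logarithms [10, 15]. Faster rates are known for the discrete anisotropic total variation when the edges are parallel to the axes [7, 23]. The stability of curved level lines was studied in [6] for noise that is small in $L^2$, which excludes (1.2). On the other hand, the minimax rate for piecewise constant images with $C^2$ edges is $\varepsilon^{4/3}$ [16]. It is nearly attained by wedgelets [13] and curvelets [4], which have orientation built into them.

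In this paper we show that the isotropic model (1.3) attains this rate, up to logarithms, with an automatically selected $\lambda$. The image classes are specified in Assumption 4. They allow corners and junctions, and require a lower bound on the contrast. The parameter is selected from one of two independent copies of the data, both generated from $z$, and (1.3) is solved for the other copy. Under (1.2), and with logarithms suppressed, we obtain the following worst-case mean squared errors.

| Images | Best scalar $\lambda$ (Theorem 8) | Automated $\lambda(x)$ (Theorem 7) |
|---|---|---|
| piecewise constant | at least $\varepsilon^{8/7}$ | at most $\varepsilon^{4/3}$ |
| piecewise $C^2$ | at least $\varepsilon^{16/15}$ | at most $\varepsilon^{8/7}$ |

In both cases spatial adaptation gains a power of the noise level. We do not claim that the rate $\varepsilon^{8/7}$ in the last row is optimal. The selected parameter is *smallest* at the edges and grows like the power $3/2$ of the distance from them. This differs from the rule in [12], which raises $\lambda$ where details remain in the residual.

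Several ingredients are borrowed. The estimate of Haar coefficients by the total variation is classical [9]. The exponent $4/3$ in the competition between perimeter and white noise appears in [11, 18]. Choosing the largest acceptable window follows Lepski's method [19], and splitting a Gaussian observation is a standard device [20].

The paper is organized as follows. Section 2 proves the comparison principle. Section 3 introduces the image classes and the selection rule. The error bounds are proved in Sect. 4 and compared with those of scalar parameters in Sect. 5. Section 6 contains conclusions, and Appendix A proves the lower bounds.

## 2 Spatially Adapted Regularization in White Noise

Throughout, $\varepsilon$ is sufficiently small and

$$\nu=\varepsilon L^4.$$

Positive constants $c,C$ depend only on $\gamma$ and on the fixed numbers $K,M$ below. We write $a\asymp b$ if $ca\le b\le Ca$. An event has *overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cL^2}$. This property is preserved under intersections of polynomially many, i.e. at most $\varepsilon^{-C}$, events. Pointwise bounds on solutions are understood almost everywhere. The results of this section remain true if $\eta$ is multiplied by $\sqrt2$.

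We use the optimality conditions for $u=u[z,\lambda]$; see [2, 5]. There is a vector field $\xi$ with zero normal trace on $\partial\Omega$ such that

$$|\xi|\le1,\qquad\operatorname{div}\xi=\lambda(u-z),\qquad\xi\cdot D(Tu)=|D(Tu)|. \tag{2.1}$$

Here $T$ is the identity or the projection onto any interval, and the product is Anzellotti's pairing. Moreover $\|u\|_\infty\le\|z\|_\infty$, and by the coarea formula each set $\{u>t\}$ minimizes

$$E\mapsto P(E;\Omega)+\int_E\lambda(t-z)\,dx, \tag{2.2}$$

where $P$ denotes perimeter.

### 2.1 An Anisotropic Estimate for the Noise

A *tile* with sides $a_1,a_2$ is an open subset of $\Omega$ of one of two kinds. It is either a rectangle with these sides, or a polar rectangle with angular width $a_1/R\le1$ whose radii fill an interval of length $a_2$ in $[R/2,R]$. We denote by $D_1v,D_2v$ the components of $Dv$ along the corresponding unit coordinate directions.

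**Lemma 1** *Let $Q$ be a tile and let $\mu$ be a deterministic function with $|\mu|\le\bar\mu$. W.o.p., all $v\in BV(Q)$ satisfy*

$$\Big|\int_Q\mu\eta v\Big|\le\frac{C\bar\mu\varepsilon L^2}{\sqrt{a_1a_2}}\Big(\int_Q|v|+a_1\int_Q|D_1v|+a_2\int_Q|D_2v|\Big). \tag{2.3}$$

*Proof* Pull $v$ back to a function $\tilde v$ on the unit square. The integral becomes $\int\zeta\tilde v$, where $\zeta$ is the pullback of $\mu\eta$ times a Jacobian of order $a_1a_2$.

Each coefficient of $\zeta$ in the orthonormal Haar basis is a centered Gaussian variable with standard deviation at most $C\bar\mu\varepsilon\sqrt{a_1a_2}$. Choose $J$ with $2^J\asymp m$, so that $J\le CL$. W.o.p., all coefficients of levels below $J$, and the mean, are bounded by $C\bar\mu\varepsilon L\sqrt{a_1a_2}$, and $\|\eta\|_\infty\le\sigma L$.

By the Poincaré inequality on dyadic squares, the absolute values of the Haar coefficients of $\tilde v$ on one level sum to at most $C\int|D\tilde v|$. For the same reason, the remainder after $J$ levels has $L^1$ norm at most $Cm^{-1}\int|D\tilde v|$. Since $\|\zeta\|_\infty\le C\bar\mu\varepsilon mLa_1a_2$, we obtain

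$$\Big|\int\zeta\tilde v\Big|\le C\bar\mu\varepsilon L^2\sqrt{a_1a_2}\Big(\int|\tilde v|+\int|D\tilde v|\Big).$$

Changing variables back gives (2.3). □

**Lemma 2** *If $\lambda$ is deterministic and $1\le\lambda\le1/\nu$, then $-1\le u[z,\lambda]\le2$ w.o.p.*

*Proof* Compare $E=\{u>2\}$ with the empty set in (2.2), and apply Lemma 1 on $\Omega$:

$$P(E;\Omega)+|E|\le\int_E\lambda\eta\le CL^{-2}\big(P(E;\Omega)+|E|\big).$$

Thus $|E|=0$. The lower bound is symmetric. □

### 2.2 Comparison with Discs

For a disc or square $B$, we denote by $\theta B$ its concentric dilation by the factor $\theta$. The next theorem requires no regularity of $f$ or $\lambda$.

**Theorem 3** *Fix $K\ge1$. Let $B\subset\Omega$ be a disc of radius $R$, and let $\varepsilon^2\le q\le1/4$. Let the weight $\lambda$ and the measurable set $S\subset B$ be deterministic, with*

$$0<\lambda_-\le\lambda\le Kq^{3/4}/\nu\quad\text{on }S.$$

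*Put $u=u[z,\lambda]$. W.o.p., for every $t\ge\sup_Bf_h+6/(\lambda_-R)$,*

$$u\le t\ \text{ on }B\setminus S\quad\Longrightarrow\quad u\le t\ \text{ on }(1-q)B.$$

*The symmetric statement holds for lower bounds.*

*Proof* Place the origin at the center of $B$, and let $\tau$ be the unit angular direction. Set $\mu=\lambda1_S$ and $\beta=\sqrt q/L$. Then

$$\|\mu\|_\infty\varepsilon L^2\beta^{-3/2}\le KL^{-1/2}.$$

Divide $B\setminus\frac12B$ into polar tiles with $a_1\asymp\beta R$ and $a_2\asymp\beta^2R$, and apply Lemma 1 to each. Apply it also to $\mu1_{B/2}$ on $Q=(-R/2,R/2)^2$. W.o.p., every set $A\subset B$ of finite perimeter, with outer normal $n$, satisfies

$$\Big|\int_A\mu\eta\Big|\le\frac C{\sqrt L}\Big(\frac{|A|}R+\beta\int_{\partial^*A}|n\cdot\tau|+\beta^2P(A)+P(A;Q)\Big). \tag{2.4}$$

Let $E=\{u>t\}$ and assume $E\cap B\subset S$. For $(1-q)R<\rho<R$, let $B_\rho$ be the centered disc of radius $\rho$, and put $A=E\cap B_\rho$ and $v(\rho)=|A|$. Comparison of $E$ with $E\setminus B_\rho$ in (2.2) gives, for almost every $\rho$,

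$$P(E;B_\rho)+\frac6Rv\le v'+\int_A\mu\eta. \tag{2.5}$$

By the divergence theorem,

$$I:=\int_{\partial^*E\cap B_\rho}\Big(1+\frac{x\cdot n}\rho\Big)=P(E;B_\rho)+\frac{2v}\rho-v'.$$

Since $2/\rho\le3/R$, it follows that

$$I+\frac{3v}R\le\int_A\mu\eta,\qquad P(A)\le I+2v'. \tag{2.6}$$

The integrand of $I$ is at least $(n\cdot\tau)^2/2$. In $Q$ it is also at least $1/20$. On the part of $\partial^*A$ contained in $\partial B_\rho$ we have $n\cdot\tau=0$. Hence

$$\beta\int_{\partial^*A}|n\cdot\tau|\le I+\tfrac12\beta^2P(A),\qquad P(A;Q)\le20I.$$

The right-hand side of (2.4) is therefore at most $CL^{-1/2}(v/R+I+\beta^2v')$. Now (2.6) yields $v\le R\beta^2v'$. With $\rho_1=(1-q/2)R$, we conclude that

$$v(\rho_1)\le\pi R^2e^{-q/(2\beta^2)}=\pi R^2e^{-L^2/2}.$$

It remains to remove this small set. By (2.5) and the isoperimetric inequality,

$$2\sqrt{\pi v}\le P(A)\le2v'+\|\mu\eta\|_\infty v.$$

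W.o.p. $\|\mu\eta\|_\infty\le\varepsilon^{-C}$, so $v'\ge\sqrt v$ for almost every $\rho\in((1-q)R,\rho_1)$. Since $2\sqrt{v(\rho_1)}<qR/2$, this forces $v((1-q)R)=0$. □

If $\lambda\asymp q^{3/4}/\nu$, the error term in Theorem 3 has order $\nu/(q^{3/4}R)$. Up to logarithms, this is the noise level of an average over a rectangle with sides $qR$ and $\sqrt qR$. Thus $\lambda$ controls the eccentricity of an effective averaging window, while the model finds its orientation. This suggests small values of $\lambda$ near edges, where thin windows are needed.

## 3 Parameter Selection by Local Variance Estimators

### 3.1 Image Classes

Fix $M\ge1$.

**Assumption 4** There are a closed edge set $\Gamma$ with $\partial\Omega\subset\Gamma\subset\overline\Omega$ and a set $V\subset\Gamma$ of at most $M$ vertices. With $d(x)=\operatorname{dist}(x,\Gamma)$ and $r(x)=\operatorname{dist}(x,V)$, they satisfy:

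(i) $f$ is $C^2$ on $\Omega\setminus\Gamma$, with $|\nabla f|\le M$ and $|\nabla^2f|\le M$ there.

(ii) $\Gamma\setminus V$ is a one-dimensional $C^2$ manifold without boundary. At each of its points $y$, the two open tangent discs of radius $r(y)/M$ avoid $\Gamma$.

(iii) For such $y$ in $\Omega$, the limits of $f$ at $y$ from the two discs differ by at least $1/M$.

(iv) Every component of $\Gamma$ has diameter at least $1/M$, and $|\{x\in\Omega:d(x)\le\delta,\ r(x)\le\rho\}|\le M\delta\rho$ for all $\delta,\rho>0$.

Let $\mathcal C(M)$ be the class of images $f:\Omega\to[0,1]$ satisfying this assumption. Let $\mathcal C_0(M)$ be the subclass with $\nabla f=0$ off $\Gamma$. Conditions (ii) and (iv) hold for some $M$ whenever $\Gamma$ consists of finitely many regular $C^2$ arcs that meet at nonzero angles.

### 3.2 Local Variance Estimators

Generate an independent copy $\eta'$ of the noise, and put

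$$z^{(1)}=z+\eta',\qquad z^{(2)}=z-\eta'.$$

These are independent observations of the form (1.1) with noise level $\sqrt2\varepsilon$. Define

$$\omega_0=\nu^{4/3},\qquad\omega_1=\nu^{2/3},\qquad\Lambda(\omega)=\frac1\nu\min\Big(\frac\omega{\omega_1},1\Big)^{3/2}.$$

For each window radius $\omega=2^k\omega_0\le1/L$, $k\ge0$, let $u_\omega=u[z^{(1)},\Lambda(\omega)]$ be the scalar ROF solution. Call $\omega$ *acceptable at $x$* if $B(x,\omega)\subset\Omega$ and

$$\min_{a\in\mathbb R}\frac1{\pi\omega^2}\int_{B(x,\omega)}(u_\omega-a)^2\le\frac1L. \tag{3.1}$$

Let $\hat d(x)$ be the largest acceptable radius, or $\omega_0$ if there is none. It estimates the distance to the edges.

Where $\hat d(x)>\omega_1$, we also estimate the slope. Put $s=\min(\hat d(x)/8,\nu^{1/3})$. Average $z^{(1)}$ over each of the four axis-parallel squares of side $s$ with a vertex at $x$. Let $\hat v(x)$ be the mean squared deviation of these four averages from their mean, and set

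$$\hat g(x)=\frac{2\sqrt{\hat v(x)}}s+\frac\nu{s^2}. \tag{3.2}$$

### 3.3 Selection of λ

The parameter is

$$\hat\lambda=\begin{cases}\Lambda(\hat d)&\text{if }\hat d\le\omega_1,\\[4pt]\max\Big\{1,\ \dfrac1\nu\Big(\dfrac\nu{\hat g\,\min(\hat d,\hat g)^2}\Big)^{3/7}\Big\}&\text{if }\hat d>\omega_1.\end{cases} \tag{3.3}$$

We always have $1\le\hat\lambda\le1/\nu$, because $\Lambda(\omega_0)=1$, $\hat d\ge s$ and $\hat g\ge\nu/s^2\ge s$.

**Algorithm.**

1. Form $z^{(1)}$ and $z^{(2)}$.
2. Solve the $O(L)$ scalar problems for $u_\omega$.
3. Compute $\hat d$, $\hat g$ and $\hat\lambda$ from (3.1)–(3.3).
4. Return $\hat u=u[z^{(2)},\hat\lambda]$.

The algorithm uses only $z$ and $\varepsilon$. It does not need $M$, and it is the same for both image classes.

## 4 Error Bounds for the Spatially Adapted Restoration

### 4.1 Accuracy of the Selected Parameter

We first construct the discs to which Theorem 3 will be applied near edges.

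**Lemma 5** *Let $f\in\mathcal C(M)$, $x\in\Omega$, $0<\delta\le d(x)$ and $\delta\le R\le r(x)/(8M)$. There is a disc $B\subset\Omega$ of radius $R$ with $B(x,\delta/2)\subset B$ and $\operatorname{dist}(B,\Gamma)\ge\delta/2$.*

*Proof* If $d(x)\ge2R$, center the disc at $x$. Otherwise let $y\in\Gamma$ be nearest to $x$. Then $r(y)\ge3r(x)/4$, and $x-y$ is normal to $\Gamma$ at $y$. By Assumption 4(ii), the disc of radius $R+\delta/2$ tangent at $y$ on the side of $x$ avoids $\Gamma$. Its center is at distance $|R+\delta/2-d(x)|\le R-\delta/2$ from $x$. Take the concentric disc of radius $R$. □

We use this lemma for $\omega_0\le\delta\le\omega_1$, with $R=\omega_0/\delta$ and $q=\delta/(4R)$. In that case $\varepsilon^2\le q\le1/4$ and

$$B(x,\delta/4)\subset(1-q)B,\qquad\Lambda(\delta)=\frac{(4q)^{3/4}}\nu,\qquad\frac1{\Lambda(\delta)R}=\sqrt R. \tag{4.1}$$

Since $h=o(\omega_0)$, the pixels that meet $B$ avoid $\Gamma$. Consequently

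$$|f_h-f(x)|\le3MR\le3M\sqrt R\quad\text{on }B. \tag{4.2}$$

Define the deterministic functions

$$d_*=\min(d,1/L),\qquad s_*=\min(d,\nu^{1/3}),\qquad g_*=|\nabla f|+\frac\nu{s_*^2},$$

$$R_*=\min(d_*,g_*),\qquad q_*=\Big(\frac\nu{g_*R_*^2}\Big)^{4/7}.$$

Note that $R_*\ge s_*$ and $q_*\le1$. Let

$$G=\{x\in\Omega:d(x)r(x)\ge L^2\omega_0\}.$$

**Proposition 6** *Let $f\in\mathcal C(M)$. W.o.p., for all $x\in G$ we have $d_*/4\le\hat d\le4d_*$ and*

$$\hat\lambda\asymp\Lambda(d)\ \text{ if }d\le\omega_1,\qquad\hat\lambda\asymp q_*^{3/4}/\nu\ \text{ if }d\ge\omega_1/2. \tag{4.3}$$

*Proof* We first show that, for any fixed $K\ge1$, w.o.p. all window radii satisfy

$$|u_\omega-f|\le C/L\quad\text{on }\{d\ge\omega/K,\ r\omega\ge L^2\omega_0/K\}. \tag{4.4}$$

Let $x$ belong to this set. If $\omega\le\omega_1$, use Lemma 5 with $\delta=\omega/K$. It applies because $R=\omega_0/\delta\le K^2r(x)/L^2$. Theorem 3 with $S=B$, together with (4.1) and (4.2), bounds the error on $B(x,\delta/4)$ by $C\sqrt R\le C/L$. If $\omega>\omega_1$, use the disc $B(x,\omega_1/(2K))$ and $q=1/4$. The error on the inner disc is at most $C(\omega_1+\nu/\omega_1)\le C/L$. Polynomially many such neighborhoods cover the set, which proves (4.4).

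Now let $x\in G$. There is a window radius $\omega\in(d_*(x)/4,d_*(x)/2]$. On $B(x,\omega)$ we have $d\ge\omega$ and $r\ge r(x)/2$, so (4.4) applies there. The variance in (3.1) is at most $C/L^2$. Hence $\omega$ is acceptable and $\hat d\ge d_*/4$.

Next, suppose that $4d_*(x)<\omega\le1/L$ and $B(x,\omega)\subset\Omega$. Then $d(x)<\omega/4$. By Assumption 4(iv), $\Gamma$ meets every circle about $x$ with radius in $[\omega/4,\omega/2]$. One of these circles stays at distance at least $\omega/(16M)$ from $V$. A point $y\in\Gamma$ on it therefore satisfies

$$r(y)\ge\max(\omega,r(x))/(16M).$$

Put $\delta=\min(\omega/8,r(y)/(4M))\asymp\omega$, and let $n$ be a unit normal at $y$. The two discs $B(y\pm2\delta n,\delta)$ lie in $B(x,\omega)$. They also lie in the set in (4.4), for a suitable $K=K(M)$. By Assumption 4(i) and (iii), the values of $u_\omega$ on these discs are separated by at least $1/(2M)$. The variance in (3.1) is thus at least $c>1/L$. This proves $\hat d\le4d_*$.

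W.o.p., $|\int_Q\eta|\le C\varepsilon Ls$ for all axis-parallel squares $Q\subset\Omega$ of any side $s\ge h$. Indeed, such an integral is a convex combination of integrals over pixel rectangles of area at most $9s^2$, and there are polynomially many pixel rectangles. The same holds for $\eta'$.

For $x\in G$ with $\hat d>\omega_1$, the four squares in (3.2) lie in $B(x,3d(x)/4)$. Taylor expansion gives

$$\Big|\frac{2\sqrt{\hat v(x)}}s-|\nabla f(x)|\Big|\le C\Big(s+\frac hs+\frac{\varepsilon L}{s^2}\Big)\le\frac{C\nu}{s^2}.$$

Since $s\asymp s_*$, we get $\hat g\asymp g_*$. Substitution into (3.3) proves (4.3). In the transition region $d\asymp\omega_1$, both expressions in (4.3) have order $1/\nu$. □

### 4.2 The Main Result

**Theorem 7** *Fix $M$ and $\gamma$, and assume (1.2). For sufficiently small $\varepsilon$, the output of the algorithm satisfies*

$$\sup_{f\in\mathcal C_0(M)}\mathbb E\|\hat u-f\|_2^2\le C\varepsilon^{4/3}L^{10},\qquad\sup_{f\in\mathcal C(M)}\mathbb E\|\hat u-f\|_2^2\le C\varepsilon^{8/7}L^5.$$

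*Proof* Condition on a value of $z^{(1)}$ for which the conclusions of Proposition 6 hold. Then $\hat\lambda$ is deterministic, and Sect. 2 applies to $z^{(2)}$. We use Theorem 3 on polynomially many discs, so all its conclusions hold simultaneously w.o.p. We give the upper bounds for $\hat u-f$; the lower bounds are symmetric.

For $j\ge0$, put

$$\delta_j=2^{-j}\omega_1,\qquad R_j=\omega_0/\delta_j,\qquad G_j=\{x\in\Omega:d(x)\ge\delta_j,\ r(x)\ge4L^2R_j\}.$$

*Step 1: Away from the edges.* We claim that

$$|\hat u-f|\le Ce\quad\text{on }G_0,\qquad e:=g_*q_*R_*=\frac\nu{q_*^{3/4}R_*}. \tag{4.5}$$

Fix $x\in G_0$ and let $\rho=c_0R_*(x)$, with $c_0=c_0(M)$ small. The disc $B(x,2\rho)$ lies in $G\cap\{d\ge\omega_1/2\}$. On this disc all starred functions are comparable to their values at $x$, because $|\nabla^2f|\le M$. Hence $\hat\lambda\asymp q_*(x)^{3/4}/\nu$ there. In addition, $|f_h-f|\le Ch\le Ce(x)$ there, since $e\ge\nu$. In the following two cases, starred quantities are evaluated at $x$.

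Suppose that $|\nabla f(x)|\le\nu/s_*^2$. Then $s_*\le R_*\le2s_*$, so $q_*\asymp1$ and $e\asymp\nu/s_*$. The oscillation of $f$ on $B(x,\rho)$ is at most $Cg_*R_*\le Ce$. Theorem 3 with $S=B=B(x,\rho)$ and $q=1/4$ gives the claimed bound on $\frac34B$.

Suppose instead that $|\nabla f(x)|>\nu/s_*^2$. Then $|\nabla f(x)|\ge g_*/2\ge M\rho$. Put

$$n=\frac{\nabla f(x)}{|\nabla f(x)|},\qquad q=\frac{q_*}4,\qquad B=B\big(x-(1-2q)\rho n,\rho\big).$$

Every $y\in B$ satisfies $n\cdot(y-x)\le4q\rho-|y-x|^2/(2\rho)$. Taylor's formula therefore gives

$$\sup_Bf\le f(x)+4q\rho|\nabla f(x)|\le f(x)+Ce.$$

Theorem 3 with $S=B$ gives the claimed bound on $B(x,q\rho)\subset(1-q)B$.

The radii of these neighborhoods are bounded below by a power of $\varepsilon$. Covering $G_0$ by polynomially many of them proves (4.5).

In the second case, $g_*\le2M$ and $e=\nu^{4/7}g_*^{3/7}R_*^{-1/7}\le C\nu^{4/7}d_*^{-1/7}$. Thus

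$$|\hat u-f|\le C\Big(\frac\nu d+\nu^{2/3}+\nu^{4/7}d_*^{-1/7}\Big)\quad\text{on }G_0. \tag{4.6}$$

For $f\in\mathcal C_0(M)$ the second case does not occur, and the last term can be omitted.

*Step 2: Induction towards the edges.* We show that, with $C_1$ independent of $j$,

$$|\hat u-f|\le C_1\sqrt{R_j}\quad\text{on }G_j. \tag{4.7}$$

For $j=0$ this follows from (4.6), since $\sqrt{R_0}=\nu^{1/3}$. Only $O(L)$ of the sets $G_j$ are nonempty, and for these $R_j\le1$.

Assume (4.7) for $j-1$, and let $x\in G_j\setminus G_{j-1}$. Then $\delta_j\le d(x)<2\delta_j$. Take the disc $B$ from Lemma 5 with $\delta=\delta_j$ and $R=R_j$. On $B$ we have $d\ge\delta_j/2$ and $r\ge2L^2R_j=4L^2R_{j-1}$. Setting $S=B\cap\{d<2\delta_j\}$, we obtain

$$B\subset G,\qquad B\setminus S\subset G_{j-1},\qquad\hat\lambda\asymp\Lambda(\delta_j)\ \text{ on }S.$$

The weight may be much larger on $B\setminus S$, but there the induction hypothesis gives

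$$\hat u\le f(x)+2MR_j+C_1\sqrt{R_j/2}\le t:=f(x)+(C_1-M)\sqrt{R_j},$$

provided that $C_1(1-2^{-1/2})\ge3M$. By (4.1) and (4.2), this $t$ is admissible in Theorem 3 once $C_1$ exceeds a constant independent of $j$. Hence $\hat u\le t$ on $B(x,\delta_j/4)$. On that disc, $t\le f+C_1\sqrt{R_j}$. Covering $G_j\setminus G_{j-1}$ completes the induction.

*Step 3: Integration.* By Assumption 4(iv), $|\{d\le\delta\}|\le C\delta$. Each set $G_j\setminus G_{j-1}$ therefore contributes at most $C\delta_jR_j=C\omega_0$ to the squared error.

A point outside all $G_j$ satisfies $r<4L^2\omega_1$ or $dr<8L^2\omega_0$. The first set has area at most $CL^4\omega_0$. Split the rest of the second set into $O(L)$ dyadic ranges of $r$. By Assumption 4(iv), each part has area at most $CL^2\omega_0$. On all these sets $|\hat u-f|\le2$, by Lemma 2.

Finally,

$$\int_{\{d\ge\omega_1\}}\frac{\nu^2}{d^2}\le\frac{C\nu^2}{\omega_1}=C\omega_0,\qquad\int_\Omega d_*^{-2/7}\le CL^{2/7}.$$

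Together with (4.6), this shows that w.o.p.

$$\|\hat u-f\|_2^2\le CL^4\nu^{4/3}+CL^{2/7}\nu^{8/7},$$

where the last term is absent for $f\in\mathcal C_0(M)$. The exceptional event contributes less than any power of $\varepsilon$ to the expectation, because $\|\hat u\|_\infty\le\|z^{(2)}\|_\infty$ and $\mathbb E\|z^{(2)}\|_\infty^4\le\varepsilon^{-C}$. Substituting $\nu=\varepsilon L^4$ finishes the proof. □

## 5 Comparison with Other Restoration Techniques

Let $M$ be at least a sufficiently large absolute constant. Then every estimator has worst-case risk at least $c\varepsilon^{4/3}$ on $\mathcal C_0(M)$. This is the classical bound from [16], and its construction applies directly. On the middle third of a horizontal edge, insert or omit each of about $\varepsilon^{-2/3}$ disjoint smooth bumps, with width of order $\varepsilon^{2/3}$ and height of order $\varepsilon^{4/3}$. The curvature stays bounded. Each bump changes the image by order $\varepsilon^2$ in squared norm, and changes the law of $z$ by a bounded Kullback–Leibler divergence. Assouad's lemma [22, Theorem 2.12] gives the bound. The first estimate of Theorem 7 is therefore optimal up to its logarithmic factor.

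Neither estimate of Theorem 7 can be attained with a scalar parameter. In the following theorem the scalar model uses the original data $z$, and its parameter may depend on both $z$ and $f$.

**Theorem 8** *Assume (1.2), and let $M$ be as above. For sufficiently small $\varepsilon$, there are $f_0\in\mathcal C_0(M)$ and $f_1\in\mathcal C(M)$ such that, w.o.p. for the respective data,*

$$\inf_{\lambda\in(0,\infty)}\|u[z,\lambda]-f_0\|_2^2\ge c\varepsilon^{8/7}L^{-11},\qquad\inf_{\lambda\in(0,\infty)}\|u[z,\lambda]-f_1\|_2^2\ge c\varepsilon^{16/15}L^{-11}.$$

The proof is given in Appendix A. A small scalar parameter loses contrast and weak texture, while a large one lets the restored edge follow the noise. The rule (3.3) meets the two requirements at different locations.

## 6 Conclusions

For finely sampled images satisfying Assumption 4, a spatially dependent parameter improves the exponent in the risk of total variation denoising. Local variance estimators suffice to select it. For piecewise constant images with curved edges, corners and junctions, the resulting solution of (1.3) is minimax up to logarithms, although neither the model nor the rule searches over orientations.

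The analysis is asymptotic and concerns denoising with split data. It does not cover blur, edges of vanishing contrast, or fixed pixel noise $\sigma$, for which (1.2) fails. Whether another noise-independent weight can improve the rate $\varepsilon^{8/7}$ on piecewise $C^2$ images is left open.

## Appendix A: Proof of Theorem 8

Put $y_0=\lfloor m/2\rfloor h$ and

$$f_0=\tfrac14+\tfrac12\,1_{\{x_2>y_0\}},\qquad f_1=f_0+s^2\cos(x_1/s),$$

where $s\asymp\varepsilon^{4/15}$ and $1/(\pi s)$ is an integer. Let $f$ be either image and $u=u[z,\lambda]$. In (2.1), choose the field $\xi$ of least $L^2$ norm. Note that $\|f-f_h\|_\infty\le h$.

*Step 1: Small parameters.* Apply Lemma 1 on $\Omega$ with $\mu=1$. On the resulting event, the following argument holds for all $\lambda\le1/\nu$.

Let $v$ be $Tu$ minus its mean. By (2.1), $\int|Dv|=\lambda\int(z-u)v$. By (2.3) and the Poincaré inequality, the noise contributes at most $\frac12\int|Dv|$. Hence

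$$\int|Dv|\le2\lambda\|u-f_h\|_2\|v\|_2. \tag{A.1}$$

For $f=f_0$, let $T$ be the identity. Since $\|v\|_2\le C\int|Dv|$, either $u$ is constant or $\|u-f_0\|_2\ge c/\lambda$. Thus

$$\|u-f_0\|_2\ge c\min(1,1/\lambda). \tag{A.2}$$

For $f=f_1$, let $T$ project onto $[\frac14-s^2,\frac14+s^2]$. Then $\|v\|_2\le2s^2$, and $Tf_1=f_1$ below the edge. Testing $D_1v$ with $\sin(x_1/s)$ there gives

$$\int|Dv|\ge sy_0/2-\|u-f_1\|_2/s.$$

With (A.1), this yields

$$\|u-f_1\|_2\ge c\min\big(s^2,1/(\lambda s)\big). \tag{A.3}$$

These bounds prove the two assertions for $\lambda\le\varepsilon^{-4/7}$ and $\lambda\le\varepsilon^{-4/5}$, respectively.

*Step 2: The dual field near the edge.* From now on $T$ projects onto $[0.4,0.6]$. Then $Tf_h=Tf=0.4+0.2\cdot1_{\{x_2>y_0\}}$. Since $Tu\ne Tf$ implies $|u-f|\ge0.1$, we have

$$|Tu-Tf|\le C(u-f)^2. \tag{A.4}$$

Fix $\lambda\in[\varepsilon^{-1/2},1/\nu]$, and put $q=(\lambda\nu)^{4/3}$ and $w=50q/\lambda$. Apply Theorem 3, with $q/4$ in place of $q$, to discs of radius $100/\lambda$ lying on one side of the edge. W.o.p.,

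$$Tu=Tf\quad\text{on }U\cap\{|x_2-y_0|>w\},\qquad U=(\tfrac18,\tfrac78)^2. \tag{A.5}$$

Let $\varphi(x_1)\in[0,1]$ be a fixed smooth cutoff, supported in $(\frac18,\frac78)$ and equal to one on $(\frac14,\frac34)$. On $U$ put $v=Tu-Tf$, and define

$$N=\int_U\varphi\,(|DTu|-D_2Tu),\qquad F(y)=\int\varphi(x_1)\big(1-\xi_2(x_1,y)\big)\,dx_1.$$

Both are nonnegative. The function $F$ has a Lipschitz representative, because $F'=-\int(\varphi\operatorname{div}\xi+\varphi'\xi_1)\,dx_1$.

Test (2.1) with $\varphi v$. Using (A.5) and $(f_h-u)v\le0$, we obtain

$$N+0.2F(y_0)\le Cw+\lambda\int_U\eta\varphi v.$$

Apply Lemma 1 to rectangles covering the strip $|x_2-y_0|<2w$, with height $4w$ and width of order $w/\sqrt q$. The last term is at most

$$CL^{-2}\Big(q+\sqrt q\int_U\varphi|D_1Tu|+q\int_U\varphi|DTu|\Big)\le CL^{-2}(N+q).$$

Here we used $\sqrt q\,|p_1|\le|p|-p_2+q|p|/2$ for $p\in\mathbb R^2$, and $\int_U\varphi|DTu|\le N+0.2$. Hence $F(y_0)\le Cq$.

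By the formula for $F'$, Lemma 2, and a union bound over pixel rows, w.o.p.

$$|F(y)-F(y_0)|\le C(\lambda w+\lambda\varepsilon L\sqrt w)\le Cq\quad\text{for }|y-y_0|\le3w.$$

Since $\xi_1^2\le2(1-\xi_2)$ and $|\xi|\le1$, it follows that

$$\mathbb E\int_\Sigma\xi_1^2\le Cqw,\qquad\Sigma=(\tfrac14,\tfrac34)\times(y_0-3w,y_0+3w). \tag{A.6}$$

*Step 3: Large parameters.* Fix any $\lambda\ge\varepsilon^{-1/2}$, and let $\lambda'=\min(\lambda,1/\nu)$. Choose even multiples $\ell,b$ of $h$ with

$$\ell\asymp\varepsilon^{2/3}(\lambda')^{-1/3}L^{11},\qquad\varepsilon^2/2\le b\ell\le\varepsilon^2.$$

This is possible by (1.2). We have $b=o(\ell)$. If $\lambda\le1/\nu$, then also $b=o(w)$ and $w=o(\ell)$. We claim that, for a sufficiently small constant $c_1$,

$$\mathbb E\|u-f\|_2^2\ge c_1\varepsilon^2/\ell\asymp\varepsilon^{4/3}(\lambda')^{1/3}L^{-11}. \tag{A.7}$$

Suppose not. There are at least $c/\ell$ pixel squares $Z$ of side $\ell$, centered on the edge, whose doubles are disjoint and lie in $(\frac14,\frac34)^2$. One of them satisfies

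$$\mathbb E\int_{2Z}(u-f)^2\le Cc_1\varepsilon^2,\qquad\mathbb E\int_{2Z\cap\Sigma}\xi_1^2\le C\ell qw, \tag{A.8}$$

where the second bound is asserted only for $\lambda\le1/\nu$.

Translate a copy of the entire problem upwards by $b$, and denote its data, solution and dual field by $\tilde z,\tilde u,\tilde\xi$. On $Z$, the means of $z$ and $\tilde z$ differ by $1/2$ on a strip of area $b\ell\le\varepsilon^2$, and agree elsewhere. Their laws on $Z$ thus have total variation distance at most $1/4$. Couple them so that they agree on $Z$ with probability at least $3/4$.

By Markov's inequality, there is an outcome for which $z=\tilde z$ on $Z$ and both copies satisfy (A.8) without expectations, with larger constants $C$. For $\lambda\le1/\nu$, we may also require (A.5) for both copies.

Put $v=Tu-T\tilde u$. Let $\chi$ be a product cutoff supported in $Z$, equal to one on $\frac12Z$, with $0\le\chi\le1$ and $|\nabla\chi|\le C/\ell$. By (A.4), $v$ differs from $0.2\cdot1_{\{y_0<x_2<y_0+b\}}$ by at most $Cc_1\varepsilon^2$ in $L^1(Z)$. For small $c_1$ this gives

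$$\int\chi^2v^2\ge c\varepsilon^2,\qquad\int_Z|v|\le C\varepsilon^2. \tag{A.9}$$

By (2.1), $(\xi-\tilde\xi)\cdot Dv\ge0$. Subtracting the two equations and testing with $\chi^2v$, we get

$$\lambda\int\chi^2v^2\le\lambda\int\chi^2(u-\tilde u)v\le2\int\chi|v|\,|\nabla\chi\cdot(\xi-\tilde\xi)|. \tag{A.10}$$

If $\lambda>1/\nu$, then (A.9) and (A.10) imply $\lambda\ell\le C$. This is impossible, because $\ell/\nu\to\infty$.

If $\lambda\le1/\nu$, then in $Z$ the function $v$ vanishes outside $|x_2-y_0|\le2w$. In this strip $\partial_2\chi=0$. The Cauchy–Schwarz inequality in (A.10) and the second bound in (A.8) give

$$\int\chi^2v^2\le\frac{Cqw}{\lambda^2\ell}\le C\varepsilon^2L^{-1/3}.$$

This contradicts (A.9), and (A.7) follows. For $\lambda\ge\varepsilon^{-4/7}$ and $\lambda\ge\varepsilon^{-4/5}$, respectively, (A.7) gives the required lower bounds in expectation.

*Step 4: Uniformity in the parameter.* For scalar $\lambda$, the map $z\mapsto u[z,\lambda]$ is nonexpansive in $L^2$. Hence $\|u-f\|_2$ is an $\varepsilon$-Lipschitz function of a standard Gaussian vector. Gaussian concentration shows that the bounds just obtained hold w.o.p. for each fixed $\lambda$, after decreasing $c$.

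Nonexpansiveness and the optimality condition also give

$$\|u[z,\lambda]-u[z,\mu]\|_2\le|1-\lambda/\mu|\,\|z\|_2.$$

Comparison with $z$ in (1.3) gives

$$\|u[z,\lambda]-z\|_2^2\le\frac2\lambda\int|Dz|.$$

W.o.p., both $\|z\|_2$ and $\int|Dz|$ are at most $\varepsilon^{-C}$. Thus a deterministic set of polynomially many parameters approximates all solutions in the relevant range of $\lambda$ to within $\varepsilon$ in $L^2$. A union bound, combined with Step 1, completes the proof. □
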